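\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\title{H\"older finite-dimensional representations\\ of controlled diffusions with delay,\\ and their critical exponent under additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
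\maketitle

\begin{abstract}
We consider controlled stochastic differential equations whose Lipschitz coefficients depend on moving averages of the solution, with integrable kernels and a bounded initial history. Suppose that the kernels have $L^1$-smoothness of order $\nu>0$, modulo exponential polynomials. We first prove that for every $\theta<\nu/(1+\nu)$ the solution is, under every control, exactly the first coordinate of a finite-dimensional equation with locally $\theta$-H\"older coefficients, pathwise unique from the prescribed initial states. We then prove that this exponent is sharp among such representations with additive noise. If the volatility is a nonzero constant, the drift is bi-Lipschitz in the moving average, and the kernel has an algebraic singularity of order $\nu$, then none exists with $\theta>\nu/(1+\nu)$, in any dimension. For the uniform moving average this critical exponent is $1/2$. As an application, for continuous data, bounded costs and a compact control set, the value of the control problem with delay is determined by a finite-dimensional Hamilton--Jacobi--Bellman equation.
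\end{abstract}

\section{Introduction}

The subject of this paper is the controlled equation with distributed delay
\begin{equation}\label{sdde}
dS_t=b\big(S_t,(\alpha*S)_t,u_t\big)\,dt+\sigma\big(S_t,(\beta*S)_t,u_t\big)\,dW_t,
\qquad (k*S)_t:=\int_0^\infty k(r)S_{t-r}\,dr,
\end{equation}
together with an output $Z_t=\gamma_0S_t+(\gamma*S)_t$. Such systems describe, for example, advertising with memory effects and options on moving averages. Their natural state is the whole past of $S$, so dynamic programming leads to equations in infinitely many variables.

Federico and Tankov \cite{FT} asked when the system can be written as a finite-dimensional controlled diffusion. They showed that it can when the kernels are exponential polynomials. For other kernels, including the uniform moving average, they regarded the problem as infinite-dimensional and constructed approximations of growing dimension.

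We show that the existence of an exact representation is a question of regularity, with an explicit threshold. Suppose that the initial history is bounded and that the kernels have $\nu>0$ derivatives in $L^1$, in the sense of Definition \ref{def:reg}. Then for every
\begin{equation}\label{crit}
\theta<\frac{\nu}{1+\nu}
\end{equation}
there is a finite-dimensional controlled equation with locally $\theta$-H\"older coefficients whose first coordinate is $S$, and $Z$ is a locally $\theta$-H\"older function of time and state (Theorem \ref{thm:main}). The coefficients depend neither on the history nor on the control process. The equation is driven by $W$ alone, and it is pathwise unique from the initial states which represent histories. The volatility may be controlled and degenerate. When it is constant, the representation has additive noise.

The converse (Theorem \ref{thm:conv}) concerns a single uncontrolled equation with a single history. We assume that the volatility is a nonzero constant and that the drift is bi-Lipschitz in $\alpha*S$. If $\alpha$ has a singularity of order $\nu$, then no representation with additive noise has an exponent above $\nu/(1+\nu)$, whatever its dimension and however many further Brownian motions it uses. In this class the critical exponent is therefore $1/2$ for the uniform moving average and $2/3$ for the linearly weighted one. In the same class, a compactly supported kernel admits a representation with some H\"older exponent if and only if it has some positive smoothness, and only exponential polynomials admit Lipschitz representations. For non-additive noise we obtain the weaker bound $(2\nu+1)/(2\nu+2)$.

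The threshold has the following origin. In a time $\tau$, two very close trajectories of a $\theta$-H\"older vector field can separate by about $\tau^{1/(1-\theta)}$. A $\theta$-H\"older function of the state can thus release previously invisible information about the past with amplitude at most $\tau^{\theta/(1-\theta)}$. A kernel of order $\nu$ requires amplitude $\tau^\nu$. To attain this limit we store the past in the digits of one coordinate, and use further coordinates to amplify, at every time scale, the few digits of the moving average which are about to be needed. Storage alone gives no H\"older bound on the coefficients; the exponent comes from the second stage.

Exact reductions of special control problems with delay are found in \cite{EOS,LR,BR}, and the Laguerre approximation of \cite{FT} originates in \cite{BTW}. For the infinite-dimensional Hamilton--Jacobi--Bellman (HJB) equation see \cite{dFFS}. Linear reductions of deterministic delay systems are studied in \cite{DGM}, and linear stochastic realizations in \cite{LP}. The papers \cite{FGW1,FGW2} prove failure of the Markov property for Volterra equations without auxiliary variables. The obstruction to smooth realizations given by the rank of a Hankel operator is classical; see \cite{Em} for a recent use in filtering. Our statement on Lipschitz representations is a form of it. Several other ideas are borrowed. Storing symbols in a Cantor set is standard in analog computation \cite{SS}. A continuous device cannot take a discrete decision in bounded time for all inputs \cite{La}, which is why we add noise to the recorded signal. Our covering arguments are in the spirit of the entropy proof of Vitushkin's theorem on superpositions \cite{KT}.

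We do not settle the case of equality in \eqref{crit}, or the optimal exponent for non-additive noise. Uniqueness is not asserted from every point of the Euclidean state space, and the construction is not proposed as an efficient numerical method.

Section \ref{s:eq} fixes the setting. Section \ref{s:ode} constructs the ordinary differential equations which compute a moving average. Section \ref{s:rep} contains the main theorems, and Section \ref{s:app} applies them to optimal control and stopping.

\section{The controlled equation with delay}\label{s:eq}

Let $W$ be a real Brownian motion for a filtration $\mathbb F=(\mathcal F_t)$ satisfying the usual conditions. A control is a progressively measurable process with values in a Borel subset $U$ of a Euclidean space. Kernels are extended by zero to negative arguments. The letter $C$ denotes constants which may change from line to line.

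\begin{assumption}\label{ass}
The functions $b,\sigma:\R^2\times U\to\R$ are Borel, and are Lipschitz and of linear growth in the first two variables, uniformly in $u$. The kernels $\alpha,\beta,\gamma$ belong to $L^1(0,\infty)$. The initial datum is $\mathbf s=(s_0,s_1)\in\R\times L^\infty(-\infty,0)$, meaning that $S_0=s_0$ and $S_t=s_1(t)$ for $t<0$.
\end{assumption}

This assumption is in force throughout. The coefficients of \eqref{sdde} are Lipschitz for the supremum norm of the path. The usual Picard and Gronwall arguments \cite[Ch.\,IX]{RY} give a strong solution, uniqueness up to any stopping time, and moment bounds which are uniform in the control.

An \emph{exponential polynomial} is a solution of a homogeneous linear differential equation with constant coefficients.

\begin{definition}\label{def:reg}
Let $\nu>0$, let $m$ be the integer with $m<\nu\le m+1$, and let $k\in L^1(0,\infty)$.

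(i) The kernel $k$ has \emph{regularity $\nu$} if, for some exponential polynomial $k_1$, the function $k_0=(k-k_1)\mathbf 1_{(0,\infty)}$ belongs to $W^{m,1}(\R)$ and
\[
\|k_0^{(m)}(\cdot+\tau)-k_0^{(m)}\|_{L^1(\R)}\le C\tau^{\nu-m},\qquad 0<\tau\le1.
\]

(ii) The kernel $k$ has a \emph{singularity of order $\nu$} if there are $r_0\ge0$ and a polynomial $\varpi$ such that
\[
k(r)=\varpi(r)+\kappa(r-r_0)+o(|r-r_0|^{\nu-1})\qquad\text{as } r\to r_0,\ r>0.
\]
Here $\kappa(y)=c_\pm|y|^{\nu-1}$ for $\pm y>0$, and $\kappa$ is required not to be a polynomial on $\R\setminus\{0\}$ (on $(0,\infty)$ if $r_0=0$).
\end{definition}

\begin{remark}
Every integrable kernel of bounded variation has regularity $1$. The following kernels have both regularity $\nu$ and a singularity of order $\nu$: the uniform kernel $\mathbf 1_{(0,\delta)}$, with $\nu=1$; the linear kernel $(\delta-r)^+$, with $\nu=2$; and the gamma kernel $r^{\nu-1}e^{-r}$, for noninteger $\nu$.
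\end{remark}

We call a stochastic equation with a given initial point \emph{well posed} if, on every filtered space carrying its Brownian motion and its control, it has a global solution, and every solution defined up to a bounded stopping time agrees with that one.

\begin{definition}\label{def:rep}
A \emph{representation of exponent $\theta\in(0,1]$} consists of a map $\iota:\R\times L^\infty(-\infty,0)\to\R^d$ and of Borel functions $B,\Sigma:\R_+\times\R^d\times U\to\R^d$ and $h:\R_+\times\R^d\to\R$ with the following properties. The functions are locally $\theta$-H\"older in $(t,x)$, uniformly in $u$. For every $\mathbf s$ and every control, the equation
\begin{equation}\label{sde}
dX_t=B(t,X_t,u_t)\,dt+\Sigma(t,X_t,u_t)\,dW_t,\qquad X_0=\iota(\mathbf s),
\end{equation}
is well posed, and almost surely $X^1_t=S_t$ and $h(t,X_t)=Z_t$ for all $t\ge0$. The noise is \emph{additive} if $\Sigma$ is constant.
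\end{definition}

Since the regularity is joint in $(t,x)$, adding a clock makes a representation autonomous without changing its exponent.

\section{Representation of moving averages by ordinary differential equations}\label{s:ode}

In this section $\nu>0$ and $\theta>0$ satisfy \eqref{crit}. We put $a=1/(1-\theta)$, so that \eqref{crit} reads $a\theta<\nu$.

\subsection{Preliminaries}

We begin with a scalar equation which takes a binary decision at the start of each interval of a multiscale grid, and holds it until the end of that interval.

Fix an integer $K\ge2$ and a starting time $t_*$. The grid of level $j\ge1$ is $\{t_*+iK^{-j}:i\ge0\}$. A \emph{cell} of level $j$ is an open interval $I$ between consecutive points of this grid, and $t_I$ denotes its left endpoint. Put
\[
d_j(t)=\frac{|\sin(\pi K^j(t-t_*))|}{\pi K^j},\qquad
\psi_j=\Big(\frac{10^{-j}d_j}{a}\Big)^{a},\qquad \phi_j=10^{-j}\psi_j^\theta .
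\]
The function $\psi_j$ is $C^1$, vanishes exactly on the grid of level $j$, and satisfies $\psi_j'=\phi_jd_j'$ in each cell. Moreover $d_j$ is at most the distance to that grid, and $d_{j+1}\le d_j$ because $|\sin Ky|\le K|\sin y|$. Hence
\begin{equation}\label{scales}
|\psi_j'|\le\phi_j\le10^{-j},\qquad \psi_j\le d_j,\qquad \psi_{j+1}\le\tfrac1{10}\psi_j,\qquad \phi_{j+1}\le\tfrac1{10}\phi_j .
\end{equation}
Let $\chi(y)=\max\{-1,\min\{y,1\}\}$ and $\zeta(y)=2\chi(y)-\chi(2y)$. Thus $y\zeta(y)\ge0$, with $\zeta(y)=0$ for $|y|\le\frac12$ and $\zeta(y)=\sgn y$ for $|y|\ge1$.

Suppose that a $1$-Lipschitz \emph{test} $g_I:\R^2\to\R$ is given for every cell. We define functions of $(t,v,\ell)\in[t_*,\infty)\times\R^2\times\R$ recursively. Set $r_1=\ell$. If $t$ lies in a cell $I$ of level $j$, set
\[
e_j=\chi\Big(2\chi\Big(\frac{2r_j}{\psi_j}\Big)+3\chi\Big(\frac{g_I(v)}{3(t-t_I)}\Big)\Big),\qquad
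r_{j+1}=r_j-\psi_je_j,\qquad
f_j=\phi_j\Big[d_j'e_j-4\zeta\Big(\frac{r_{j+1}}{\psi_j}\Big)\Big].
\]
If $t$ lies on the grid of level $j$, set $e_j=f_j=0$ and $r_{j+1}=r_j$. Since $|f_j|\le5\phi_j$, the sum $f=\sum_jf_j$ is bounded by $1$. We call
\begin{equation}\label{latch}
\dot\ell(t)=f(t,v(t),\ell(t)),\qquad \ell(t_*)=0,
\end{equation}
the \emph{latch} with input $v$.

\begin{proposition}\label{prop:latch}
(i) The function $f$ is $\theta$-H\"older, and $r_j$ is Lipschitz with constant at most $5^j$ for the distance $|t-\bar t|+|v-\bar v|+|\ell-\bar\ell|$.

(ii) Let $v(\cdot)$ be $1$-Lipschitz, and suppose that $\eps_I:=\sgn g_I(v(t_I))\ne0$ for every cell. Write $\eps_j(t)=\eps_I$ if $t$ is in a cell $I$ of level $j$, and $\eps_j(t)=0$ otherwise. Then on each interval $[t_*,T]$ the unique solution of \eqref{latch} is
\begin{equation}\label{series}
\ell(t)=\sum_{j\ge1}\eps_j(t)\psi_j(t),
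\end{equation}
and along it $e_j=\eps_j(t)$.

(iii) If two sums of the form \eqref{series} differ at time $t$ by less than $\psi_j(t)$, then their signs $\eps_1(t),\dots,\eps_j(t)$ agree.
\end{proposition}

\pf (i) We use the inequality
\begin{equation}\label{clamp}
|\chi(y/p)-\chi(\bar y/\bar p)|\le\frac{|y-\bar y|+|p-\bar p|}{\max\{p,\bar p\}},\qquad p,\bar p>0,
\end{equation}
which for $p\ge\bar p$ follows by inserting $\chi(\bar y/p)$. Take two points at distance $\Delta$, and use bars for values at the second one. Let $\Lambda_j$ be the Lipschitz constant of $r_j$, and let $p=\max\{\psi_j,\bar\psi_j\}$. If $p=0$, then $e_j$ and $f_j$ vanish at both points. Otherwise we claim that
\[
|e_j-\bar e_j|\le(4\Lambda_j+3.2)\,\Delta/p .
\]
If $t,\bar t$ lie in the same cell $I$, this follows from \eqref{clamp}, \eqref{scales} and $p\le\max\{t,\bar t\}-t_I$. If they do not, there is a grid point between them, so $p\le\Delta$ and the claim is trivial.

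It follows that $\Lambda_{j+1}\le5\Lambda_j+4$, hence $\Lambda_j\le2\cdot5^{j-1}-1$. Within a cell we also have $|d_j'-\bar d_j'|\le\pi K^j\Delta\le\Delta/p$. By \eqref{clamp} again, the square bracket in $f_j$, set to zero on the grid, varies by at most $C5^j\min\{1,\Delta/p\}$. Therefore
\[
|f_j-\bar f_j|\le5|\phi_j-\bar\phi_j|+C\,2^{-j}p^\theta\min\{1,\Delta/p\}\le C\,2^{-j}\Delta^\theta,
\]
and we sum over $j$.

(ii) For $t\in I$ we have $\eps_Ig_I(v(t))\ge|g_I(v(t_I))|-(t-t_I)$. The definition of $e_j$ then gives two facts:
\begin{itemize}
\item[(a)] $e_j=\eps_I$ for $t\in I$ close enough to $t_I$, whatever the value of $\ell$;
\item[(b)] $e_j=\eps_I$ whenever $t\in I$ and $\eps_Ir_j\ge\psi_j/2$.
\end{itemize}
For the $C^1$ function \eqref{series}, induction using (b) gives $r_j=\sum_{i\ge j}\eps_i\psi_i$, $e_j=\eps_j$ and $|r_{j+1}|\le\psi_j/9$. Hence $f_j=\eps_j\psi_j'$, and \eqref{series} is a solution.

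Now take any solution, and evaluate all functions along it. We first prove a barrier property. Suppose that on some interval $r_j$ is $C^1$ and satisfies
\[
(\sgn r_j)\,\dot r_j\le(\sgn r_j)\sum_{i\ge j}f_i ,
\]
and that $r_j=0$ at the left endpoint. Then $|r_j|\le2\psi_j$ on that interval. To see this, consider a time at which $|r_j|>2\psi_j$. If it is on the grid of level $j$, then $\psi_j'$ and all $f_i$ with $i\ge j$ vanish. Otherwise $r_{j+1}$ has the sign of $r_j$ and $|r_{j+1}|>\psi_j$, so that
\[
\frac d{dt}|r_j|\le\phi_j-4\phi_j+5\sum_{i>j}\phi_i\le-2\phi_j\le2\psi_j' .
\]
Thus $|r_j|-2\psi_j$ is nonincreasing wherever it is positive, and the barrier property follows.

We show by induction that $r_j$ is $C^1$ on $[t_*,T]$, with $r_j(t_*)=0$ and $\dot r_j=\sum_{i\ge j}f_i$. This holds for $j=1$. If it holds for $j$, then $|r_j|\le2\psi_j$, so $r_j(t_I)=0$ for each cell $I$ of level $j$ with $t_I<T$. By (a) there is a maximal nonempty interval $(t_I,t')\subset I\cap[t_*,T]$ on which $e_j=\eps_I$. On it,
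\[
r_{j+1}=r_j-\eps_I\psi_j,\qquad \dot r_{j+1}=-4\phi_j\zeta(r_{j+1}/\psi_j)+\sum_{i>j}f_i .
\]
The barrier property at level $j+1$ gives $|r_{j+1}|\le2\psi_{j+1}\le\psi_j/5$, and so $\eps_Ir_j\ge\frac45\psi_j$ on $[t_I,t']$. By (b) and continuity, $t'$ is the right endpoint of $I\cap[t_*,T]$. Thus $e_j=\eps_j$ throughout, the term containing $\zeta$ vanishes, and the induction step is complete. Finally $|r_j|\le2\psi_j\to0$ gives \eqref{series}.

(iii) If $i\le j$ is the first level at which the signs differ, the sums differ by at least $2\psi_i(t)-\frac29\psi_i(t)\ge\psi_j(t)$. \fin

\subsection{Storage of the past}

For each integer $n\ge1$ choose a Cantor set in $[n,n+\frac12]$ on which $\tanh$ takes irrational values. It can be mapped continuously onto the ball of radius $n$ of $L^\infty(-\infty,0)$, because this ball is compact and metrizable in the weak-$*$ topology. We obtain a closed set $\mathcal P\subset[1,\infty)$ and a weak-$*$ continuous surjection
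\[
\Gamma:\mathcal P\to L^\infty(-\infty,0),\qquad \|\Gamma(p)\|_\infty\le p .
\]
With $m$ as in Definition \ref{def:reg}, choose $\mu$ and an even integer $q$ such that
\[
\max\{m,a\theta\}<\mu<\lambda:=\nu-1/q .
\]

A \emph{signal} is a triple $(p,x,w)$ with $p\in\mathcal P$ and $x,w\in C(\R_+)$. We set $x=w=0$ on $[-1,0)$; this interval is used to store $p$. We write $\hat x$ for the function equal to $\Gamma(p)$ on $(-\infty,0)$ and to $x$ on $\R_+$. On $[-1,\infty)$ define $P$, $Q$ and $V=(V^0,V^1)$ by
\begin{equation}\label{base}
\dot P=x,\qquad \dot Q=x^q,\qquad \dot V^0=\tfrac13\tanh w,\qquad \dot V^1=\tfrac13(\tanh w+\tanh P),
\end{equation}
with initial values $p,0,0,0$. The path $V$ is $1$-Lipschitz. The signal is \emph{regular} if $V^0(t),V^1(t)\notin\mathbb Q\setminus\{0\}$ at every dyadic time $t\ge-1$. Its \emph{size} at time $t$ is $\max\{t,p,Q(t)\}$, which is nondecreasing in $t$.

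\begin{lemma}\label{lem:atoms}
If $p\in\mathcal P$ and $S$ is any continuous adapted process, then $(p,S,W)$ is almost surely regular.
\end{lemma}

\pf At times $t\le0$ the condition follows from the choice of $\mathcal P$. For $t>0$ it suffices to show that $V^i(t)$ has no atoms. We use a one-step Gaussian approximation, as in \cite{FP}. Since $\tanh P$ has $C^1$ paths and $\tanh''$ is bounded,
\[
3V^i(t)=\xi_\tau+\tau^{3/2}\Big(\frac{G_\tau}{\cosh^2W_{t-\tau}}+R_\tau\Big),\qquad
G_\tau=\tau^{-3/2}\int_{t-\tau}^t(W_r-W_{t-\tau})\,dr,
\]
where $\xi_\tau$ is $\mathcal F_{t-\tau}$-measurable and $R_\tau\to0$ in probability as $\tau\downarrow0$. The variable $G_\tau$ is Gaussian with variance $1/3$ and is independent of $\mathcal F_{t-\tau}$. For all $y\in\R$ and $\epsilon>0$ we get
\[
\PP(V^i(t)=y)\le\PP(|R_\tau|>\epsilon)+C\epsilon\,\E\cosh^2W_{t-\tau}.
\]
Let $\tau\to0$ and then $\epsilon\to0$. \fin

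Let $L$ be the latch with $K=2$, $t_*=-1$ and input $V$, with the test $g_I(v)=v^{i_j}-y_j$ on all cells of level $j$. Here the sequence $(i_j,y_j)$ takes every value in $\{0,1\}\times(\mathbb Q\setminus\{0\})$ infinitely often. Proposition \ref{prop:latch}(ii) applies to every regular signal.

To keep the signs after their cells have ended, we add one equation. For each cell $I$, of level $j$, choose $\omega_I\in(0,10^{-j}]$ so that the numbers $\omega_I\int_I\psi_j$ are distinct powers of $1/3$. Put
\begin{equation}\label{store}
\dot M=\sum_j\ \sum_{I\text{ of level }j}\omega_I\mathbf 1_I(t)\,\psi_j(t)\,e_j(t,V,L),\qquad M(-1)=0 .
\end{equation}
The right side is Lipschitz in $(t,V,L)$, because $\psi_je_j=r_j-r_{j+1}$ has Lipschitz constant at most $6\cdot5^j$ and vanishes on the grid of level $j$.

For a regular signal, $(L,M)$ is $1$-Lipschitz in time by \eqref{scales}. It equals $\Phi(t,\eps)$, where for any family $\eps=(\eps_I)$ of signs $\pm1$ we put
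\[
\Phi(t,\eps)=\Big(\sum_j\eps_j(t)\psi_j(t),\ \ \sum_j\sum_{I\text{ of level }j}\eps_I\omega_I\int_{I\cap[-1,t]}\psi_j\Big).
\]
The map $\Phi$ is continuous for the product topology, and
\begin{equation}\label{inj}
\Phi(t,\eps)=\Phi(t,\bar\eps)\quad\Longleftrightarrow\quad \eps_I=\bar\eps_I\ \text{ whenever } t_I<t .
\end{equation}
Indeed, the first coordinate determines the signs of the cells containing $t$, by Proposition \ref{prop:latch}(iii). After removing their contribution from the second coordinate, we are left with a signed sum of distinct powers of $1/3$, which determines its signs. By \eqref{inj}, the range $\mathcal C_t$ of $\Phi(t,\cdot)$ is homeomorphic to a product of two-point sets. It is therefore compact and totally disconnected.

Now fix a kernel $k=k_0+k_1$ of regularity $\nu$, and associate with each signal the function $z=k_0*\hat x$ on $\R$. Let $q'$ be conjugate to $q$. The embedding $B^{\nu-m}_{1,\infty}(\R)\subset B^{\lambda-m}_{q',\infty}(\R)$ \cite[\S2.7.1]{Tr} gives $k_0^{(m)}\in L^{q'}$ and
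\[
\|k_0^{(m)}(\cdot+\tau)-k_0^{(m)}\|_{L^{q'}}\le C\tau^{\lambda-m}.
\]
The lower derivatives also belong to $L^1\cap L^{q'}$. We apply H\"older's inequality separately to $\Gamma(p)$ and to $x\mathbf 1_{[0,t]}$. This shows that $z\in C^m$ and that, for $r,r'\le t$ with $0<|r-r'|\le1$,
\begin{equation}\label{zreg}
\max_{i\le m}|z^{(i)}(r)|+\frac{|z^{(m)}(r)-z^{(m)}(r')|}{|r-r'|^{\lambda-m}}\le C\big(p+Q(t)^{1/q}\big).
\end{equation}

\begin{lemma}\label{lem:decode}
For all $R,\epsilon>0$ there is $\delta>0$ with the following property. If two regular signals have size at most $R$ at a time $t\ge-\frac12$, and their values of $(L,M)(t)$ differ by at most $\delta$, then $|z^{(i)}(t)-\bar z^{(i)}(t)|\le\epsilon$ for $0\le i\le m$.
\end{lemma}

\pf Otherwise take a sequence of counterexamples, at times $t_n$, with $\delta_n\to0$. Along a subsequence, $t_n\to t$, $p_n\to p$, the signs converge to a family $\eps$, $V_n\to V$ locally uniformly, and $x_n\mathbf 1_{[0,t_n]}\to x$ weakly in $L^q$. We may assume the same for the second signals. By continuity of $\Phi$ and \eqref{inj}, $\eps_I=\bar\eps_I$ whenever $t_I<t$. Also $\eps_Ig_I(V(t_I))\ge0$ and $\bar\eps_Ig_I(\bar V(t_I))\ge0$.

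Suppose that $V^i(r)\neq\bar V^i(r)$ at a dyadic time $r<t$. Then some cell starting at $r$ tests coordinate $i$ against a number strictly between these two values, which is a contradiction. So $V=\bar V$ on $[-1,t]$. For $r<t$, dominated convergence gives
\[
3(V^1-V^0)(r)=\int_{-1}^r\tanh\Big(p+\int_{-1}^{r'}x\Big)dr' ,
\]
and likewise with bars. Hence $p=\bar p$ and $x=\bar x$. Since translations are continuous in $L^1$ and in $L^{q'}$, both $z_n^{(i)}(t_n)$ and $\bar z_n^{(i)}(t_n)$ converge to $(k_0^{(i)}*\hat x)(t)$. This is a contradiction. \fin

\subsection{H\"older recovery of a moving average}

Lemma \ref{lem:decode} gives no rate. We now add latches which hold, at each scale, a fixed number of binary digits of each Taylor coefficient of $z$.

Choose an odd integer $K\ge3$, and then an integer $n_0$, such that
\begin{equation}\label{K}
K^{\mu}\ge(10K)^{a\theta},\qquad 2^{n_0}>21K^\mu+3 .
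\end{equation}
This is possible because $\mu>a\theta$. Put $\tau_j=K^{-j}$. We use two families of grids with this $K$, starting at $t_*=0$ and at $t_*=-\frac12$.

Let $I$ be a cell of level $j$ in either family, and let $0\le i\le m$. Partition $\mathcal C_{t_I}$ into finitely many closed sets of small diameter. By Lemma \ref{lem:decode} there is a locally constant function $n_{I,i}:\mathcal C_{t_I}\to\mathbb Z$ such that
\begin{equation}\label{round}
\big|\tau_j^{\,i-\mu}z^{(i)}(t_I)-n_{I,i}\big((L,M)(t_I)\big)\big|\le1
\end{equation}
for every regular signal of size at most $j$ at time $t_I$.

Each of the $n_0$ binary digits of $n_{I,i}$ modulo $2^{n_0}$ splits $\mathcal C_{t_I}$ into disjoint compact sets $\mathcal C^+$ and $\mathcal C^-$. The function
\[
\tfrac12\big(1\wedge\dist(\cdot,\mathcal C^-)-1\wedge\dist(\cdot,\mathcal C^+)\big)
\]
is $1$-Lipschitz, positive on $\mathcal C^+$ and negative on $\mathcal C^-$. We use these functions as tests. This defines one latch with input $(L,M)$ for each family of grids, each $i$ and each digit position. Let $O$ be the vector of these $2(m+1)n_0$ latches. For a regular signal $(L,M)(t_I)\in\mathcal C_{t_I}$, so Proposition \ref{prop:latch}(ii) applies to all of them.

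The exponential polynomial $k_1$ is treated as in \cite{FT}. It is integrable on $\R_+$, so $k_1(r)=c_1^\top e^{Ar}c_2$ for some vectors $c_1,c_2$ and a matrix $A$ whose eigenvalues have negative real parts. Then $k_1*\hat x=c_1^\top\Xi$ on $\R_+$, where
\[
\dot\Xi=A\Xi+c_2x,\qquad \Xi(0)=\int_0^\infty e^{Ar}c_2\,\Gamma(p)(-r)\,dr .
\]
Put $Y=(P,Q,V,L,M,O,\Xi)$. On $\R_+$ it solves a system
\begin{equation}\label{ode}
\dot Y(t)=F(t,x(t),w(t),Y(t)),\qquad Y(0)=y_0(p),
\end{equation}
where $F$ is locally $\theta$-H\"older and the initial value depends only on $p$.

\begin{proposition}\label{prop:read}
For every regular signal, \eqref{ode} has exactly one solution on each interval $[0,T]$. There is a locally $\theta$-H\"older function $h_k$, defined on the whole space, such that
\[
(k*\hat x)(t)=h_k(t,Y(t))
\]
for every regular signal and every $t\ge0$. It satisfies
\begin{equation}\label{growth}
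|h_k(t,Y)|\le C(1+t)\big(|P|+(1+|Q|)^{1/q}+|\Xi|\big).
\end{equation}
\end{proposition}

\pf Extend a solution to negative times by the solution already constructed. Uniqueness then follows by solving successively for $(P,Q,V)$, $L$, $M$, $O$ and $\Xi$.

Fix $R$, and take two regular signals of size at most $R$ at a time $t\ge0$. Put $D=z-\bar z$, $y=(L,M,O)$, and
\[
\|D\|_{j,r}=\max_{0\le i\le m}\tau_j^{\,i-\mu}|D^{(i)}(r)| .
\]
Clearly $\|D\|_{j,r}\le K^\mu\|D\|_{j-1,r}$. By Taylor's formula, \eqref{zreg} and $\lambda>\mu$, there is $j_0\ge R$, depending only on $R$, such that
\begin{equation}\label{taylor}
\|D\|_{j,r'}\le3\|D\|_{j,r}+1\qquad\text{if } j\ge j_0,\quad r,r'\le t,\quad |r-r'|\le\tau_j .
\end{equation}
By Lemma \ref{lem:decode} there is $\delta>0$, depending only on $R$, such that $|y(t)-\bar y(t)|<\delta$ implies $\|D\|_{j_0,t}\le7$. Put $\delta_j=\big((10K)^{-j}/(5a)\big)^a$. We claim that, for all $j\ge j_0$,
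\begin{equation}\label{claim}
|y(t)-\bar y(t)|<\min\{\delta,\delta_j\}\quad\Longrightarrow\quad\|D\|_{j,t}\le7 .
\end{equation}

Let $j>j_0$, and assume the claim for $j-1$ and its hypothesis for $j$. Since $K$ is odd, the numerators of $d_j(t)$ in the two families are $|\sin\pi K^jt|$ and $|\cos\pi K^jt|$. Thus $\psi_j(t)\ge\delta_j$ in at least one family. Let $I$ be the cell of level $j$ of that family which contains $t$. By Proposition \ref{prop:latch}(iii), the two signals give values $n_{I,i}$ and $\bar n_{I,i}$ which are congruent modulo $2^{n_0}$.

On the other hand, the induction hypothesis and \eqref{taylor} give $\|D\|_{j,t_I}\le21K^\mu+1$. By \eqref{round} and \eqref{K}, $|n_{I,i}-\bar n_{I,i}|<2^{n_0}$. The two integers are therefore equal, for every $i$. Now \eqref{round} gives $\|D\|_{j,t_I}\le2$, and \eqref{taylor} gives $\|D\|_{j,t}\le7$. This proves \eqref{claim}.

By \eqref{K}, $\tau_j^\mu\le C\delta_{j+1}^\theta$. Since $D(t)$ is bounded by \eqref{zreg}, it follows from \eqref{claim} that $|D(t)|\le C_R|y(t)-\bar y(t)|^\theta$. Moreover $y$ is Lipschitz in time, and $z$ is $\theta$-H\"older in time because $\min\{\lambda,1\}>\theta$. Comparing the signals at the earlier of two times, we obtain
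\[
|z(t)-\bar z(\bar t)|\le C_R\big(|t-\bar t|+|y(t)-\bar y(\bar t)|\big)^\theta
\]
whenever their sizes at $t$ and $\bar t$ respectively are at most $R$.

Since $p\le|P(t)|+t^{1-1/q}Q(t)^{1/q}$, the size is bounded when $(t,Y(t))$ is bounded. Hence $z(t)$ is a well-defined function on the set of points $(t,Y(t))$ reached by regular signals, and it is $\theta$-H\"older on bounded subsets. Extend it on each ball by McShane's formula, and patch the extensions by a smooth partition of unity. By \eqref{zreg} we may truncate the result at $\pm C(1+t)(|P|+(1+|Q|)^{1/q})$. Adding $c_1^\top\Xi$ gives $h_k$. \fin

\section{H\"older Markovian representations}\label{s:rep}

\subsection{Existence of an exact representation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\alpha,\beta,\gamma$ have regularity $\nu$. Then for every $0<\theta<\nu/(1+\nu)$ there is a representation of exponent $\theta$. Its state is $X=(S,W,Y)$, where $Y$ has $C^1$ paths. If $\sigma$ is constant, its noise is additive.
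\end{theorem}

\pf Form the system \eqref{ode} with one copy of $(P,Q,V,L,M)$, and with one block $(O,\Xi)$ for each of the three kernels. Given $\mathbf s$, let $p=\min\Gamma^{-1}(s_1)$ and $\iota(\mathbf s)=(s_0,0,y_0(p))$. Take for \eqref{sde} the system
\begin{equation}\label{closed}
\begin{cases}
dX^1_t=b\big(X^1_t,h_\alpha(t,Y_t),u_t\big)\,dt+\sigma\big(X^1_t,h_\beta(t,Y_t),u_t\big)\,dW_t,\\
dX^2_t=dW_t,\\
dY_t=F(t,X^1_t,X^2_t,Y_t)\,dt,
\end{cases}
\end{equation}
and put $h=\gamma_0X^1+h_\gamma(t,Y)$. The coefficients have the required regularity.

Let $S$ solve \eqref{sdde}. By Lemma \ref{lem:atoms} the signal $(p,S,W)$ is almost surely regular. The corresponding solution $Y$ of \eqref{ode} is adapted, since each sign $\eps_I$ is deterministic or $\mathcal F_{t_I}$-measurable. By Proposition \ref{prop:read}, $(S,W,Y)$ solves \eqref{closed} and has output $Z$.

Conversely, let $(X^1,X^2,Y)$ solve \eqref{closed} up to a bounded stopping time $\rho$. Lemma \ref{lem:atoms} applies to the process $X^1_{\cdot\wedge\rho}$. By Proposition \ref{prop:read}, on $[0,\rho]$ the processes $h_\alpha(t,Y_t)$ and $h_\beta(t,Y_t)$ are the moving averages of $X^1$ with history $s_1$. So $X^1$ solves \eqref{sdde}, and equals $S$ on $[0,\rho]$. Uniqueness for \eqref{ode} then identifies $Y$. \fin

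\begin{remark}
The equation is also well posed when restarted at a time $t_0$ from a state reached by a regular signal. One concatenates a solution with that signal, and applies the proof of Lemma \ref{lem:atoms} at the dyadic times after $t_0$. Thus $X$ stays in a set of states from each of which its future is determined by the future noise and control.
\end{remark}

\subsection{Necessary conditions and the critical exponent}

In this subsection we fix one initial datum and consider the uncontrolled equation
\begin{equation}\label{add}
dS_t=b\big(S_t,(\alpha*S)_t\big)\,dt+dW_t,\qquad |b(x,z)-b(x,\bar z)|\ge c_0|z-\bar z|,\quad c_0>0 .
\end{equation}
Any nonzero constant volatility reduces to this case by scaling. An example is $b(x,z)=c_1x+c_2z$ with $c_2\neq0$. The representing equation may now be driven by a vector Brownian motion $\mathbf W=(W,W')$.

\begin{theorem}\label{thm:conv}
Let $B$ and $\Sigma$ be locally $\theta$-H\"older on $\R_+\times\R^d$, where $0<\theta\le1$. Suppose that
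\begin{equation}\label{cand}
dX_t=B(t,X_t)\,dt+\Sigma(t,X_t)\,d\mathbf W_t,\qquad X_0=x_0,
\end{equation}
is well posed, and that $X^1$ is the solution $S$ of \eqref{add}. If $\Sigma$ is constant, then:
\begin{itemize}
\item[(i)] if $\alpha$ has a singularity of order $\nu$, then $\theta\le\nu/(1+\nu)$;
\item[(ii)] if $\theta=1$, then $\alpha$ is an exponential polynomial;
\item[(iii)] if $\alpha$ has compact support in $\R_+$, then it has regularity $\theta/2$.
\end{itemize}
For arbitrary $\Sigma$:
\begin{itemize}
\item[(iv)] if $\alpha$ has a singularity of order $\nu$, then $\theta\le(2\nu+1)/(2\nu+2)$.
\end{itemize}
\end{theorem}

We need two facts about kernels. The first is Kronecker's classical criterion.

\begin{lemma}\label{lem:hankel}
(i) Let $I,J$ be open intervals, and let $k$ be locally integrable on $I+J$. Suppose that the operator $\varphi\mapsto\int k(\cdot+v)\varphi(v)\,dv$ from $C_c^\infty(J)$ to $C^\infty(I)$ has finite rank. Then $k$ is an exponential polynomial on $I+J$.

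(ii) Let $\alpha$ have a singularity of order $\nu$ at $r_0$, and put $t_0=r_0+1$. For each $N$ there is $c_N>0$ such that, for all small $\tau$, there is an $N$-dimensional space $\mathcal E_\tau\subset C_c^\infty(0,t_0)$ on which
\[
\sup_{[t_0,t_0+\tau]}|\alpha*\eta|\ \ge\ c_N\tau^\nu\big(\|\eta\|_\infty+\tau^{1/2}\|\eta'\|_{L^2}\big).
\]
\end{lemma}

\pf (i) The range is invariant under differentiation, so it is annihilated by a nonzero differential operator with constant coefficients. That operator annihilates the distribution $k$ on $I+J$.

(ii) Let $J=(-1,1)$ if $r_0>0$, and $J=(0,1)$ if $r_0=0$. The function $\kappa$ is not an exponential polynomial on $(0,1)+J$, since an entire function which is positively homogeneous near $0$ is a monomial or zero. By (i), its operator has infinite rank. The rank remains infinite on the subspace of functions $\varphi$ orthogonal to all polynomials of degree at most $\deg\varpi$. Choose an $N$-dimensional space of such $\varphi$ on which the operator is injective, and let $\mathcal E_\tau$ consist of the functions $\eta(r)=\varphi((1-r)/\tau)$. Uniformly for $y\in[0,1]$,
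\[
(\alpha*\eta)(t_0+\tau y)=\tau\int\alpha\big(r_0+\tau(y+v)\big)\varphi(v)\,dv
=\tau^\nu\Big(\int\kappa(y+v)\varphi(v)\,dv+o(1)\|\varphi\|_\infty\Big).
\]
The result follows because all norms on the chosen space are equivalent. \fin

\noindent\textbf{Proof of Theorem \ref{thm:conv}.}
By the Yamada--Watanabe theorem, $X=\mathcal X(\mathbf W)$ for a nonanticipating map $\mathcal X$. Comparing the semimartingale decompositions of $X^1$ and $S$ gives
\begin{equation}\label{drift}
B^1(t,X_t)=b\big(S_t,(\alpha*S)_t\big).
\end{equation}
In (i) and (iv) we may suppose that $\theta<1$, since the exponent can always be lowered; we then write $a=1/(1-\theta)$. Fix $t_0>0$ and $T=t_0+1$. In Steps 1--3 the matrix $\Sigma$ is constant.

\smallskip
\emph{Step 1: perturbing the past.} For $\eta\in C_c^\infty(0,t_0)$, the process $S+\eta$ solves \eqref{add} with $W$ replaced by
\[
W^\eta=W+\eta-\int_0^\cdot\big[b(S+\eta,\alpha*S+\alpha*\eta)-b(S,\alpha*S)\big]\,dr .
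\]
The difference $W^\eta-W$ has a bounded adapted derivative, and $\sup_{[0,T]}|W^\eta-W|\le C\|\eta\|_\infty$. By Girsanov's theorem, $(W^\eta,W')$ is a Brownian motion on $[0,T]$ under an equivalent measure. So $X^\eta=\mathcal X(W^\eta,W')$ is well defined, has first coordinate $S+\eta$, and satisfies the analogue of \eqref{drift}.

Write $\Sigma=(\Sigma_1,\Sigma')$, where $\Sigma_1$ is the first column, and put $G=B-\Sigma_1B^1$. Eliminating $W^\eta$ gives
\begin{equation}\label{elim}
dX^\eta_t=G(t,X^\eta_t)\,dt+\Sigma_1\,d(S_t+\eta(t))+\Sigma'\,dW'_t .
\end{equation}
Hence, if $X^\eta$ and $X^{\bar\eta}$ are both bounded by $R$ on $[0,T]$, then on $[t_0,T]$
\begin{equation}\label{two}
\Big|\frac d{dt}(X^\eta-X^{\bar\eta})\Big|\le C_R|X^\eta-X^{\bar\eta}|^\theta,\qquad
|\alpha*(\eta-\bar\eta)|\le C_R|X^\eta-X^{\bar\eta}|^\theta .
\end{equation}

We claim that there are $R$ and $\epsilon_0>0$ such that
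\begin{equation}\label{bdd}
\PP\Big(\sup_{[0,T]}|X^\eta|\le R\Big)\ge\tfrac34\qquad\text{whenever }\|\eta\|_\infty\le\epsilon_0 .
\end{equation}
This is an instance of stability under pathwise uniqueness; compare \cite{GK}. Choose $R$ with $\PP(\sup_{[0,T]}|X|\ge R)<\frac14$. Let $\|\eta_n\|_\infty\to0$, and stop $X^{\eta_n}$ when its norm reaches $R$. The stopped processes are tight. In any joint limit in law $(\tilde X,\tilde{\mathbf W})$ with $\mathbf W$, the second component is a Brownian motion for the joint filtration, and $\tilde X$ solves \eqref{cand} until its norm reaches $R$. Up to that time $\tilde X=\mathcal X(\tilde{\mathbf W})$, by well-posedness. The portmanteau theorem gives $\limsup_n\PP(\sup_{[0,T]}|X^{\eta_n}|\ge R)<\frac14$, which proves \eqref{bdd}.

\smallskip
\emph{Step 2: proof of (i) and (ii).} Let $\mathcal E\subset C_c^\infty(0,t_0)$ have dimension $N$, and let $\epsilon$ be small. The ball of radius $\epsilon_0$ in $(\mathcal E,\|\cdot\|_\infty)$ contains a finite set of at least $\epsilon^{-N}$ points with mutual distances at least $\epsilon\epsilon_0$. By \eqref{bdd}, with positive probability at least three quarters of the corresponding processes $X^\eta$ are bounded by $R$. Comparing volumes in $\R^d$, two of these satisfy
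\[
|X^\eta_{t_0}-X^{\bar\eta}_{t_0}|\le C\epsilon^{N/d}.
\]
The constant does not depend on $\mathcal E$ or $\epsilon$.

For (i), take $t_0$ and $\mathcal E=\mathcal E_\tau$ from Lemma \ref{lem:hankel}(ii), and choose $\epsilon=\tau^{ad/N}$. The first inequality in \eqref{two} gives $|X^\eta-X^{\bar\eta}|\le C\tau^a$ on $[t_0,t_0+\tau]$. The second then gives
\[
c_N\epsilon_0\,\tau^{\nu+ad/N}\le\sup_{[t_0,t_0+\tau]}|\alpha*(\eta-\bar\eta)|\le C\tau^{a\theta}.
\]
Letting $\tau\to0$ yields $a\theta\le\nu+ad/N$. Letting $N\to\infty$ proves (i).

For (ii), take any $\mathcal E$ of dimension $d+1$. By \eqref{two} and Gronwall's lemma, the normalized difference of $\eta$ and $\bar\eta$ is a unit vector of $\mathcal E$ whose convolution with $\alpha$ is at most $C\epsilon^{1/d}$ in absolute value on $[t_0,T]$. Letting $\epsilon\to0$ gives a unit vector whose convolution vanishes there. The operator of Lemma \ref{lem:hankel}(i), with $I=(0,1)$ and $J=(0,t_0)$, thus has rank at most $d$. Since $t_0$ is arbitrary, (ii) follows.

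\smallskip
\emph{Step 3: proof of (iii).} Take $t_0$ beyond the support of $\alpha$. Let $\|\eta\|_\infty\le\epsilon_0$ and $\tau\le1$. By \eqref{bdd} and Chebyshev's inequality, with positive probability both $X$ and $X^\eta$ are bounded by $R$, and the increments of $S$ and $W'$ over $[t_0,t_0+\tau]$ are at most $C\sqrt\tau$. By \eqref{elim}, so are those of $X$ and $X^\eta$. By \eqref{drift}, the increments of $\alpha*S$ and of $\alpha*S+\alpha*\eta$ are at most $C\tau^{\theta/2}$. Subtracting and taking the supremum over $\eta$, we find
\[
\int_0^\infty|\alpha(r+\tau)-\alpha(r)|\,dr\le C\tau^{\theta/2}.
\]
The same bound holds for $\int_0^\tau|\alpha|=\int_0^\infty(|\alpha(r)|-|\alpha(r+\tau)|)\,dr$. This proves (iii).

\smallskip
\emph{Step 4: proof of (iv).} Take $t_0$ from Lemma \ref{lem:hankel}(ii). Let $X,\bar X$ be driven by Brownian motions which are independent on $[0,t_0]$ and have the same increments afterwards. Choose $R$ with $\PP(\sup_{[0,t_0]}|X|\le R)\ge\frac12$. Let $A_\tau$ be the event that both paths are bounded by $R$ on $[0,t_0]$ and that $|X_{t_0}-\bar X_{t_0}|\le\tau^{a/2}$. Partitioning the ball into small cubes and using the Cauchy--Schwarz inequality, we get $\PP(A_\tau)\ge\tau^{ad/2}/C$.

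Stop both processes when one of them leaves the ball of radius $2R$. Let $y$ be the conditional second moment, given $\mathcal F_{t_0}$, of their maximal distance on $[t_0,t_0+\tau]$. On $A_\tau$ the inequalities of Doob and Jensen give $y\le C\tau^a+C\tau y^\theta$, so $y\le C\tau^a$. The conditional probability of stopping before $t_0+\tau$ is at most $C\tau$. For small $\tau$ we therefore have, with positive conditional probability, no stopping and $|X-\bar X|\le C\tau^{a/2}$ on $[t_0,t_0+\tau]$. By \eqref{drift}, this implies
\begin{equation}\label{small}
\sup_{[t_0,t_0+\tau]}\big|\alpha*\big(\mathbf 1_{[0,t_0]}(S-\bar S)\big)\big|\le C\tau^{a\theta/2}.
\end{equation}
This event is $\mathcal F_{t_0}$-measurable, so it holds almost surely on $A_\tau$.

On paths bounded by $R$ the drift of $S$ is bounded. By Girsanov's theorem and the Cauchy--Schwarz inequality, $\PP(A_\tau)^2$ is at most $C$ times the probability of \eqref{small} with $S-\bar S$ replaced by $\sqrt2\,W$. On $[0,t_0]$ write $W=\sum_{i\le N}\xi_i\eta_i+W^\perp$. Here $(\eta_i)$ is a basis of $\mathcal E_\tau$ orthonormal for $\|\eta'\|_{L^2}$, and $\xi$ is a standard Gaussian vector independent of $W^\perp$. Given $W^\perp$, Lemma \ref{lem:hankel}(ii) confines $\xi$ to a set of diameter at most $C_N\tau^{a\theta/2-\nu-1/2}$. Hence
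\[
\tau^{ad}\le C_N\,\tau^{N(a\theta/2-\nu-1/2)} .
\]
Letting $\tau\to0$ and then $N\to\infty$ gives $a\theta\le2\nu+1$, which is (iv). \fin

Theorems \ref{thm:main} and \ref{thm:conv} combine as follows.

\begin{corollary}
Consider \eqref{add}, with output $Z=S$, and representations with additive noise.
\begin{itemize}
\item[(i)] If $\alpha$ has regularity $\nu$ and a singularity of order $\nu$, then a representation of exponent $\theta$ exists for $\theta<\nu/(1+\nu)$ and does not exist for $\theta>\nu/(1+\nu)$.
\item[(ii)] If $\alpha$ has compact support, then a representation with some positive exponent exists if and only if $\alpha$ has some positive regularity.
\end{itemize}
\end{corollary}

\subsection{Approximation in a fixed dimension}

We return to the controlled equation and to the representation \eqref{closed}, and write $X^u$ for its solution. The next result shows that it is stable under perturbation of its coefficients, uniformly in the control. In particular, mollifying them gives Lipschitz approximations of \eqref{sdde} whose dimension does not grow with the accuracy.

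\begin{proposition}\label{prop:stab}
Fix $T$ and $\mathbf s$. Let $u^n$ be controls, and let $X^n$ be It\^o processes with $X_0^n=\iota(\mathbf s)$ and
\[
dX^n_t=\big(B(t,X^n_t,u^n_t)+e^n_t\big)\,dt+\big(\Sigma(t,X^n_t,u^n_t)+\tilde e^n_t\big)\,dW_t ,
\]
where $|e^n_t|,|\tilde e^n_t|\le2/n$ whenever $|X_t^n|\le n$. Then $\sup_{[0,T]}|X^n-X^{u^n}|\to0$ in probability.
\end{proposition}

\pf Write $X^n=(S^n,W^n,Y^n)$, and fix $R>|\iota(\mathbf s)|$. Let $\rho_n$ be the minimum of $T$ and the first time at which $|X^n|$ or $|X^{u^n}|$ reaches $R$. Put $\bar S^n=S^n_{\cdot\wedge\rho_n}$, and let $\bar Y^n$ solve \eqref{ode} for the signal $(p,\bar S^n,W)$. Below, convergence means uniform convergence on $[0,\rho_n]$ in probability.

Suppose that continuous processes $\tilde Y^n$ are bounded by $R$ on $[0,\rho_n]$, and satisfy there the same integral equation as $\bar Y^n$ up to an error tending to zero. We claim that $\tilde Y^n-\bar Y^n\to0$. The tuples $(\bar S^n,W,\tilde Y^n_{\cdot\wedge\rho_n},\bar Y^n,\rho_n)$ are tight, because the coefficients involved are bounded. In any limit in law $(S,\tilde W,\tilde Y,\bar Y,\rho)$, the process $\tilde W$ is a Brownian motion for the filtration of $(S,\tilde W)$. By Lemma \ref{lem:atoms}, $(p,S,\tilde W)$ is almost surely regular. Both $\tilde Y$ and $\bar Y$ solve \eqref{ode} on $[0,\rho]$, so they agree there. This proves the claim.

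Apply the claim to $Y^n$. It follows that $h_\alpha(t,Y^n_t)-(\alpha*S^n)_t$ is bounded and tends to zero, and likewise for $\beta$. Gronwall's lemma for \eqref{sdde} then gives $\E\sup_{[0,\rho_n]}|S^n-S^{u^n}|^2\to0$. We may now apply the claim to $Y^{u^n}$, and obtain $X^n-X^{u^n}\to0$. Finally,
\[
\limsup_n\PP(\rho_n<T)\le\sup_u\PP\Big(\sup_{[0,T]}|X^u|\ge R-1\Big),
\]
which tends to zero as $R\to\infty$ by the moment bounds for \eqref{sdde}. \fin

\section{Consequences for optimal control and stopping}\label{s:app}

In this section the kernels have regularity $\nu>0$, we use the representation \eqref{closed}, and $\mathbb F$ is the augmented filtration of $W$.

\subsection{Optimal control}

Suppose that $U$ is compact and that $b,\sigma$ are continuous. For bounded continuous costs $c$ and $c_T$, put
\[
\mathcal V(\mathbf s)=\inf_u\E\Big[\int_0^Tc(t,Z_t,u_t)\,dt+c_T(Z_T)\Big].
\]
Let $\mathcal L^u=B\cdot D+\frac12\Sigma^\top D^2\,\Sigma$ be the generator of \eqref{closed}. The HJB equation on $[0,T)\times\R^d$ is
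\begin{equation}\label{hjb}
\partial_tv+\inf_{u\in U}\big\{\mathcal L^uv+c(t,h(t,x),u)\big\}=0,\qquad v(T,x)=c_T(h(T,x)).
\end{equation}
Sub- and supersolutions are understood in the viscosity sense \cite{CIL}. They are bounded, upper and lower semicontinuous respectively, and satisfy the corresponding terminal inequality. The usual comparison theorem does not apply to \eqref{hjb}, whose coefficients are only H\"older. Comparison nevertheless holds at the points which represent initial data.

\begin{theorem}\label{thm:hjb}
For every $\mathbf s$, every subsolution $\underline v$ and every supersolution $\overline v$ of \eqref{hjb},
\[
\underline v(0,\iota(\mathbf s))\le\mathcal V(\mathbf s)\le\overline v(0,\iota(\mathbf s)).
\]
There are a subsolution and a supersolution for which equality holds for all $\mathbf s$.
\end{theorem}

\pf Let $C_0$ bound $|c|$ and $|c_T|$. Choose bounded continuous functions $B^n,\Sigma^n,c^n,c^n_T$, Lipschitz in $(t,x)$, within $1/n$ of the corresponding data of \eqref{hjb} on $\{|x|\le n\}$, and with $|c^n|,|c_T^n|\le C_0$. Consider the system with coefficients $B^n+e/n$ and $\Sigma^n+\tilde e/n$ and costs $c^n,c_T^n$, where $e,\tilde e$ are additional controls in the unit ball. By Proposition \ref{prop:stab}, its expected cost differs from that of the original problem by $o(1)$, uniformly in $(u,e,\tilde e)$.

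Let $v^n_+$ and $v^n_-$ be the bounded uniformly continuous solutions of the associated equations with $\inf_u\sup_{e,\tilde e}$ and with $\inf_{u,e,\tilde e}$. These equations have Lipschitz data. They satisfy comparison \cite{Is}, and their solutions are the values of the corresponding game and control problem \cite{FS}. Both values are at least the infimum of the cost over $(u,e,\tilde e)$. For each fixed control process $u$, both are at most its supremum over $(e,\tilde e)$. Hence $v^n_\pm(0,\iota(\mathbf s))\to\mathcal V(\mathbf s)$.

By \eqref{growth} and the boundedness of the drifts of $V,L,M,O$, the function
\[
\Lambda(t,x)=e^{-Ct}\big(1+|x|^2+(x^1)^{2q}+P^{2q}+|\Xi|^{2q}\big)
\]
satisfies $\partial_t\Lambda+\mathcal L^u\Lambda\le0$ for all $u$, if $C$ is large. For $\epsilon>0$,
\[
\underline v_\epsilon=\max\{\underline v-\epsilon\Lambda,\ -C_0(1+T-t)\}
\]
is therefore a subsolution of \eqref{hjb}. It equals $-C_0(1+T-t)$ outside a bounded set. On $\{|x|\le n\}$, a suitable choice of $e,\tilde e$ reproduces $B$ and $\Sigma$ exactly. So for large $n$, the function $\underline v_\epsilon-(1+T-t)/n$ is a subsolution of the equation for $v^n_+$. Comparison, followed by $n\to\infty$ and $\epsilon\to0$, gives the first inequality. The second follows in the same way by comparing $v_-^n$ with $\min\{\overline v+\epsilon\Lambda,\,C_0(1+T-t)\}+(1+T-t)/n$.

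Finally, the upper and lower half-relaxed limits of $v^n_-$ are a subsolution and a supersolution of \eqref{hjb} \cite[\S6]{CIL}. They take the terminal value because the coefficients are locally bounded uniformly for large $n$. At $(0,\iota(\mathbf s))$ the first is at least $\mathcal V(\mathbf s)$ and the second is at most $\mathcal V(\mathbf s)$. Equality follows from the inequalities already proved. \fin

\subsection{Optimal stopping}

Suppose that there is no control, and let $g$ be a bounded continuous payoff. Since $W$ is a coordinate of $X$, the process $X$ generates $\mathbb F$. Theorem \ref{thm:main} gives
\[
\sup_{\rho\le T}\E\,g(\rho,Z_\rho)=\sup_{\rho\le T}\E\,g\big(\rho,h(\rho,X_\rho)\big),
\]
with the same stopping times on both sides. By Proposition \ref{prop:stab}, this value is the limit of the values for Lipschitz diffusions of the same dimension.

An example is the American put on the average $\delta^{-1}\int_{t-\delta}^tS_r\,dr$, one of the moving average options considered in \cite{BTW,FT}. Its kernel has regularity $1$. For every $\theta<1/2$ it is therefore exactly an optimal stopping problem for a finite-dimensional diffusion with locally $\theta$-H\"older coefficients and payoff.

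\end{document}
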